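\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{Open}{Open question}

\DeclareMathOperator{\real}{real}
\DeclareMathOperator{\re}{Re}
\newcommand{\upto}{\upharpoonright}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Cassels--Schmidt theorem for all real bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every real base $\beta>1$ has its own finite-state dimension and its own
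normal numbers, defined through greedy expansions. Cassels and Schmidt
determined when two integer bases have the same normal numbers.

In this paper we prove that two distinct real bases have the same normal
numbers, or equivalently the same finite-state dimension function, if and
only if they are multiplicatively dependent Pisot numbers. We also prove
that Wall's theorem, the preservation of normality under rational
arithmetic, holds in base $\beta$ if and only if $\beta$ is Pisot. For
transcendental bases the proofs use the recent solution of the exact
overlaps conjecture.
\end{abstract}

\section{Introduction}

Finite-state dimension \cite{DLLM} measures the density of information in a
sequence as seen by finite automata, and it equals one exactly on the normal
sequences \cite{BHV}. For a real number it depends on how numbers are named.
Mayordomo \cite{May} used this dependence as a relativization, allowing
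arbitrary enumerations of countable dense sets, and obtained a point-to-set
principle. She proposed to classify enumerations and to study which
robustness properties of normality they inherit. Pulari \cite{Pul} showed
that the equidistribution criterion she suggested fails for general
enumerations.

We study classification and robustness for the classical naming systems
given by greedy expansions in a real base \cite{Ren,Par}. For integer bases
both problems are solved. Two integer bases have the same normal numbers
exactly when they are multiplicatively dependent, that is, when they have a
common power \cite{Cas,Sch}. Rational affine maps preserve normality
\cite{Wal} and finite-state dimension \cite{DLN}; see \cite{Man} for recent
converses. The positive statements extend to Pisot bases, where carries take
finitely many values (see \cite{Ber,AKK}). Hochman and Shmerkin \cite{HS}
separated the normal numbers of a Pisot base from those of any
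multiplicatively independent base. These results leave out pairs of non-Pisot
bases. In particular, methods based on multiplicative independence do not
apply to $3/2$ and $9/4$, to $\pi$ and $\pi^2$, or to a Salem number and its
square.

In this paper we complete the classification. \emph{Two distinct real bases
have the same normal numbers if and only if they are multiplicatively
dependent Pisot numbers} (Theorem~\ref{thm:main}). We deduce this from a
converse to Wall's theorem. In an algebraic base that is not Pisot, some
normal number stops being normal when $1$ is added to it. In a transcendental
base, the only multipliers that preserve normality are the powers of the
base. Berend and Frougny \cite{BeFr} proved that finite automata can
normalize expansions over every digit set only in Pisot bases. Our results
show that in all other bases arithmetic destroys even the digit statistics.

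The main tool is a steering theorem. Outside a small set of carries, one can
choose a nearly normal block of digits whose affine image is biased. It is in
the spirit of Rauzy's theorem \cite{Rau} that, in an integer base, only
deterministic translations preserve normality. We then show that the carries
can be kept outside the small set for a positive proportion of the time. This
uses Baker's theorem \cite{Bak} for Salem bases and Shmerkin's $L^q$ theorem
\cite{Shm} for the other non-Pisot algebraic bases. For transcendental bases,
and only there, it uses the exact overlaps theorem from the recent preprints
of OpenAI \cite{OAI} and of Kittle and Kogler \cite{KK}.

\section{Preliminaries}

Let $\beta>1$ and let $Tx=T_\beta x=\beta x-\lfloor\beta x\rfloor$ on
$[0,1)$. The {\sl digits\/} of $x$ are $a_j(x)=\lfloor\beta T^{j-1}x\rfloor$,
and $x\upto n$ is the word formed by the first $n$ of them. A word $u$ of
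length $n$ is {\sl admissible\/} if $[u]=\{x\mid x\upto n=u\}$ is nonempty. We
then call $[u]$ a {\sl cylinder of level $n$}. It is a half-open interval of
length at most $\beta^{-n}$ with left endpoint
$\real(u)=\real_\beta(u)=\sum_j u_j\beta^{-j}$, and on it
$T^nx=\beta^n(x-\real(u))$.

The word $u$ and its cylinder are {\sl full\/} if $[u]$ has length
$\beta^{-n}$. In that case $T^n$ identifies $[u]$ and its subcylinders with
$[0,1)$ and its cylinders. So estimates on $[0,1)$ can be rescaled to any full
cylinder, and a concatenation of full words is full.

There are at most $C_0\beta^n$ cylinders of level $n$, where
$C_0=\beta/(\beta-1)$. The map $T$ preserves a probability measure $\mu$ whose
density is bounded above and below by positive constants \cite{Ren,Par}, and
it is exact \cite{Rok}. In particular $\mu$ is mixing. Also, if $z$ is uniform
on an interval of fixed length, then the law of $T^nz$ tends to $\mu$ in total
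variation. This holds uniformly in the interval, because the initial densities
form a compact subset of $L^1$.

The letters $c$ and $C$ denote positive constants. They may depend on $\beta$
and on the parameters $\lambda,\omega,\eps$ fixed below, but not on the block
length $R$.

\begin{lemma}\label{lem:full}
\begin{enumerate}
\item[(a)] The points that lie in no full cylinder of level $m+1,\dots,m+t$
have Lebesgue measure at most $C_0\beta^{-t}$.
\item[(b)] For every interval $J\subseteq[0,1)$, the full cylinders of level
at most $t$ contained in $J$ cover $J$ up to measure $C\beta^{-t/2}$.
\item[(c)] There is $c_0>0$ such that, for every $n$, the full cylinders of
level $n$ have total length at least $c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the subcylinders of the next level in a given cylinder, only the last
can fail to be full. So the set in (a) meets each cylinder of level $m$ in at
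most one cylinder of level $m+t$, which proves (a). For (b), discard the at
most two cylinders of level $m=\lfloor t/2\rfloor$ that meet $J$ without being
contained in it, and apply (a). For (c), fix $j$ with $C_0\beta^{-j}\le1/2$.
For $n\ge j$, at least $\beta^{n-j}/2$ cylinders $[u]$ of level $n-j$ have
length at least $\beta^{-n}$, and for these $u0^j$ is full. For $n<j$ use the
full word $0^n$.
\end{proof}

\begin{definition}
A number $x\in[0,1)$ is {\sl $\beta$-normal\/} if every word $w$ occurs in its
expansion with limiting frequency $\mu[w]$. A number $x\ge0$ is $\beta$-normal
if $\beta^{-n}x$ is $\beta$-normal for large $n$. We write $\No_\beta$ for the
set of these numbers. A word $u$ is {\sl $\delta$-regular\/} if
$|u|\ge1/\delta$ and every word $w$ with $|w|\le1/\delta$ occurs in $u$ with
frequency within $\delta$ of $\mu[w]$.
\end{definition}

Notice that $\beta\No_\beta=\No_\beta$. Let $\bar a=\int a_1\,d\mu$.

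\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] Let $u^{(i)}$ be full and $\delta_i$-regular, with $\delta_i\to0$
and $|u^{(i+1)}|=o(|u^{(1)}\cdots u^{(i)}|)$. Then $u^{(1)}u^{(2)}\cdots$ is
the expansion of a $\beta$-normal number.
\item[(b)] Let $\omega\in\mathbb C$, $|\omega|=1$. For $\delta$-regular words
$u$ we have $\sum_j\omega^{-j}(u_j-\bar a)=o(|u|)$ as $\delta\to0$.
\end{enumerate}
\end{observation}

\begin{proof}
In (a) the frequencies converge to those of $\mu$. The nested cylinders have a
common point unless their right endpoints are eventually constant. In that case
all the late tails $u^{(i)}u^{(i+1)}\cdots$ would be equal, so the sequence
would be eventually periodic, which its frequencies exclude.

For (b), let $\phi_\ell=|\ell^{-1}\sum_{j\le\ell}\omega^{-j}(a_j-\bar a)|$. By
mixing, $\int\phi_\ell\,d\mu\to0$. Up to $O(\ell)$, the modulus of the sum is
at most the sum of $\phi_\ell$ over all windows of length $\ell$ in $u$.
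\end{proof}

\begin{definition}
For $x\in[0,1)$ let $H_\ell(x,n)$ be the entropy of the empirical distribution
of the first $n$ disjoint blocks of $\ell$ digits of $x$. The {\sl base-$\beta$
finite-state dimension of $x$\/} is
\[\dimfs^\beta(x)=\lim_{\ell\to\infty}\liminf_{n\to\infty}
\frac{H_\ell(x,n)}{\ell\log\beta}.\]
It is extended to $x\ge0$ by dividing by a power of $\beta$.
\end{definition}

Up to normalization this is the finite-state dimension of the digit sequence
\cite{BHV}, and overlapping blocks give the same value \cite{KS}. Since $\mu$
is the only measure of maximal entropy $\log\beta$ on the $\beta$-shift
\cite{Hof}, we have $\dimfs^\beta(x)=1$ if and only if $x\in\No_\beta$.

A real algebraic integer $\beta>1$ is {\sl Pisot\/} if all its other conjugates
have modulus less than $1$; this includes the integers $\beta\ge2$. It is
{\sl Salem\/} if they have modulus at most $1$ and one of them has modulus $1$.
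A Salem number is a unit, and its conjugates other than $\beta^{\pm1}$ lie on
the unit circle.

We need two results on self-similar measures. Let $0<\rho<1$. A finite family
$(w_i)$ of reals has {\sl no exact overlaps\/} for the ratio $\rho$ if, for
every $t$, different index sequences give different sums
$\sum_{j\le t}w_{i_j}\rho^j$.

\begin{theorem}[\cite{OAI,KK}]\label{thm:overlaps}
Let $(w_i)$ have no exact overlaps, let $i_1,i_2,\dots$ be independent and
identically distributed with $H(i_1)\ge\log(1/\rho)$, and let
$Z=\sum_jw_{i_j}\rho^j$. Then the law of $Z$ has dimension $1$. Hence
$H(\lfloor\rho^{-t}Z\rfloor)=t\log(1/\rho)-o(t)$.
\end{theorem}

The last sentence uses the exact dimensionality of self-similar measures
\cite{FH}.

\begin{theorem}[{\cite[Theorem 6.2 and Lemma 1.7]{Shm}}]\label{thm:shm}
Let $\rho$ and the $w_i$ be algebraic, with no exact overlaps, and let the
number $n$ of indices be at most $1/\rho$. Then the self-similar measure $\nu$
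with equal weights satisfies $\nu(I)=O(|I|^s)$ over all intervals $I$, for
every $s<\log n/\log(1/\rho)$. Hence, for all large $t$, an interval of length
$2\rho^t$ contains at most $2^t$ of the sums $\sum_{j\le t}w_{i_j}\rho^j$.
\end{theorem}

The exponential separation assumed in \cite{Shm} is automatic for algebraic
parameters without exact overlaps \cite{Hoc}.

\section{Steering the image of a normal number}

Fix $0<\lambda<\lambda_0=c_0/(16C_0)$ and let $\Omega=[0,1-\lambda]$. We compare
the digits of $y$ with those of $\lambda y+\theta$, and we call $\theta\in\Omega$
a {\sl state}. It plays the role of a carry.

\begin{definition}
A {\sl step of length $n$ from $\theta$\/} is a pair $(u,v)$ of admissible words
of length $n$ such that $u$ is full and $\lambda[u]+\theta\subseteq[v]$. We call
$u$ its {\sl source\/} and $v$ its {\sl target}. It {\sl leads to}
\begin{equation}\label{eq:step}
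\theta'=\beta^n\big(\theta+\lambda\real(u)-\real(v)\big).
\end{equation}
It is {\sl stable\/} if it is also a step from every state within
$\lambda\beta^{-n}$ of $\theta$.
\end{definition}

For $y\in[u]$ we have $T^n(\lambda y+\theta)=\lambda T^ny+\theta'$. Therefore
$\theta'\in\Omega$, and consecutive steps concatenate to a step.

Let $R$ be large and $k=\lceil\sqrt R\rceil$. We call a point {\sl deep\/} if its
distance to the endpoints of its cylinder of level $R-k$ exceeds
$\beta^{k-R}/R$. A uniform point of a full cylinder of level at most $R-k$ is
deep with probability at least $1-2C_0/R$.

\begin{lemma}\label{lem:follow}
Let $R$ be large and let $y$ and $z=\lambda y+\theta$ be deep. Then there is a
stable step of length $R$ from $\theta$ whose source and target begin with
$y\upto(R-k)$ and $z\upto(R-k)$.
\end{lemma}

\begin{proof}
Let $u=y\upto(R-k)$ and $v=z\upto(R-k)$. Let $J$ be the interval of radius $1/R$
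about $T^{R-k}y$, and let $A$ be the affine map of slope $\lambda$ that takes
$T^{R-k}y$ to $T^{R-k}z$. Since both points are deep, $J\subseteq T^{R-k}[u]$ and
$A(J)\subseteq T^{R-k}[v]$.

By Lemma~\ref{lem:full}(b), $A(J)$ contains a full cylinder $I$ of level
$m\le C\log R$. By parts (b) and (c), the full cylinders of level $k$ inside
$A^{-1}(I)$ cover a proportion at least $c_0/2$ of it. Their images are intervals
of length $\lambda\beta^{-k}$, with total length at least $c_0\beta^{-m}/2$.

The closure of $I$ contains at most $2C_0\beta^{k-m}$ endpoints of cylinders of
level $k$. The images that come within $\lambda\beta^{-k}$ of one of them have
total length at most $8C_0\lambda\beta^{-m}<c_0\beta^{-m}/2$. So some image
$A([u'])$ lies in a cylinder $[v']$ of level $k$, at distance more than
$\lambda\beta^{-k}$ from its endpoints. The required step is $(uu',vv')$.
\end{proof}

We next define the bias that we want to produce. Fix $\omega\in\mathbb C$ with
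$|\omega|=1$, and let $\Gamma$ be the closed group it generates. For
$\zeta\in\Gamma$ and a word $v$ let
\[S^\zeta(v)=\sum_{j\le|v|}\re(\zeta\omega^{-j})\,(v_j-\bar a).\]
When $\omega=1$ this is the centered digit sum, which we write $S(v)$.

We call $y$ {\sl typical\/} if it is deep and every word of length $R$ that
begins with $y\upto(R-k)$ is $\delta_R$-regular and satisfies
$|S^\zeta|\le\delta_RR$ for all $\zeta$. By the ergodic theorem and
Observation~\ref{obs}(b), we can fix $\delta_R\to0$ so that the typical points
have measure $1-o(1)$. For uniform $y$, both $y$ and $\lambda y+\theta$ are then
typical with probability $1-o(1)$, uniformly in $\theta$.

The next lemma shows that a choice among exponentially many states can be turned
into a linear bias of the target, while the source remains uniform.

\begin{lemma}\label{lem:select}
For every $0<\eps<1$ there is $c>0$ such that the following holds for all large
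$R$ and all $\zeta\in\Gamma$. Let $\Theta\subseteq\Omega$ have at least
$\beta^{\eps R}$ points, at mutual distances at least $\beta^{-(1-\eps)R}$. Then
there is a measurable map $\theta:[0,1)\to\Theta$ such that, for uniform $y$, the
point $z=\lambda y+\theta(y)$ is deep with probability $1-O(1/R)$ and
\[\Ex\,S^\zeta(z\upto R)\ge cR.\]
\end{lemma}

\begin{proof}
For $0<s\le1$ let $n(s)=\lfloor\log_\beta(1/s)\rfloor$. We first measure how much
$\Theta$ branches near a point. For $\theta\in\Theta$ and $m\ge0$, define
$r(\theta,m)$ by downward induction on $m$ as the maximum of
\[1+\min\{r(\theta,n+1),\,r(\theta',n+1)\}\]
over all $\theta'>\theta$ in $\Theta$ with $n=n(\theta'-\theta)\ge m$. It is $0$
if there is no such $\theta'$. From the definition,
\begin{equation}\label{eq:rank}
r(\theta,m)-1\le r(\theta,m+1)\le r(\theta,m).
\end{equation}

\begin{claim}
Some $\theta_0\in\Theta$ has $r(\theta_0,0)\ge cR$.
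\end{claim}

To prove this, let $D$ be a large integer and consider the tree of $D$-adic
intervals that meet $\Theta$. Give an interval $Q$ of length $D^{-i}$ the rank
$\max_{\theta\in Q\cap\Theta}r(\theta,n(D^{-i}))$. The rank of a child is at most
that of its parent. Points in two children of $Q$ that are at distance at least
$\beta D^{-i-1}$ have a difference $s$ with $n(D^{-i})\le n(s)<n(D^{-i-1})$. So
two such children cannot both have the rank of $Q$, and at most $\beta+2$
children have that rank.

Let $r_0$ be the rank of the root and $h=\lceil R\log\beta/\log D\rceil$. Along a
branch the rank drops at most $r_0$ times, and an interval of generation $h$
contains at most one point of $\Theta$. Hence $|\Theta|\le(2\beta+4)^hD^{r_0}$.
The claim follows once $D$ is large in terms of $\eps$.

Fix $g$ so large that for every $\zeta'\in\Gamma$ there is a full word
$w=0^{j-1}10^{g-j}$ with $\re(\zeta'\omega^{-j})\ge1/2$. This is possible because
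multiplication by $\omega$ is minimal on $\Gamma$, and $10^i$ is full for large
$i$.

We now reveal $y$ gradually. At the start of each stage we have a state
$\theta\in\Theta$ and a full cylinder $I$, of level $m$, such that
$z=\lambda y+\theta$ is uniform on $I$ given what has been revealed. Initially
$\theta=\theta_0$, and $I$ is the largest full cylinder that contains $z$ and is
contained in $[\theta_0,\theta_0+\lambda)$.

The {\sl potential\/} is $r(\theta,m+g)$. If it is zero we stop. Otherwise let
$\theta'=\theta+s$ attain the maximum in its definition, and let $n=n(s)$. Thus
$m+g\le n\le(1-\eps)R$. A stage has three parts.
\begin{enumerate}
\item Reveal the cylinder $I'$ of level $n-g$ that contains $z$.
\item If $I'$ is full, take the word $w$ for $\zeta'=\zeta\omega^{g-n}$, and let
$J$ be the initial subinterval of $I'$ of relative length $p=\real(w)$. Reveal
whether $z\in J$. If it is, replace $\theta$ by $\theta'$, so that $z$ is replaced
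by $z+s$.
\item Now $z$ is uniform on $I'$, on $I'\setminus J$, or on $J+s\subseteq I'$.
Reveal the largest full cylinder that contains $z$ and is contained in this
interval. It is the new $I$.
\end{enumerate}

Let us compute the gain when $I'$ is full. Rescale $I'$ to $[0,1)$, so that $s$
becomes $s'\in(\beta^{-g-1},\beta^{-g}]$. The replacement moves $[0,p)$ to
$[s',p+s')$. Its net effect on the law of $z$ is to move the mass of $[0,s')$ to
$[p,p+s')$. Corresponding points of these two intervals have the same digits,
except that $0^g$ is replaced by $w$. So the conditional expectation of
$S^\zeta(z\upto R)$ increases by at least $s'/2$. Since $I'$ is full with
conditional probability at least $c_0$, each stage has expected gain at least
$c_0\beta^{-g-1}/2$.

The new level $m'$ exceeds $n-g$. So $n$ increases at each stage, and there are
at most $R$ stages. By Lemma~\ref{lem:full}(a) and (b), conditionally on the start
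of the stage,
\begin{equation}\label{eq:over}
\Pr[m'>n-g+t]\le C\beta^{-t/2},
\end{equation}
and the initial level has a similar tail. By \eqref{eq:rank} the potential drops
by at most $m'+g-n$, whose conditional expectation is at most $C$. The initial
potential has expectation at least $cR-C$, so the expected number of stages is at
least a constant times $R$. The initial expectation of $S^\zeta(z\upto R)$ is
$o(R)$. This proves the bound on the final expectation.

By \eqref{eq:over}, the final level is at most $R-k$ except with probability
$O(R\beta^{-\eps R/4})$. The final point $z$ is uniform on the final cylinder, so
it is deep with probability $1-O(1/R)$.
\end{proof}

Divide $\Omega$ into intervals, called {\sl cells}, with lengths between
$\lambda\beta^{-R}/4$ and $\lambda\beta^{-R}/2$.

\begin{theorem}\label{thm:steer}
For every $0<\eps<1$ there is $\kappa>0$ such that the following holds for all
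large $R$ and all $\zeta\in\Gamma$. To each cell one can assign a stable step
$(u,v)$ of length $R$ from its center, with $u$ being $\delta_R$-regular and
$S^\zeta(v)\ge-\delta_RR$, in such a way that
\[S^\zeta(v)\ge\kappa R\]
for all but at most $\beta^{\eps R}$ cells.
\end{theorem}

We call the exceptional cells {\sl poor\/} and the others {\sl rich}. By
stability, the step assigned to a cell is a step from every state within
$\lambda\beta^{-R}/2$ of that cell. We call this assignment {\sl the rule}.

\begin{proof}
Let $c$ be given by Lemma~\ref{lem:select} for $\eps/3$, and let $\kappa=c/4$.
Declare a cell rich if there is a stable step from its center with
$\delta_R$-regular source and $S^\zeta(v)\ge\kappa R$, and assign such a step to
it. For every other cell, apply Lemma~\ref{lem:follow} to a typical pair
$y,\lambda y+\theta$.

Suppose that more than $\beta^{\eps R}$ cells are poor. Keeping every
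$\lceil4\beta^{\eps R/3}/\lambda\rceil$-th of their centers gives a set $\Theta$
to which Lemma~\ref{lem:select} applies with $\eps/3$. Since
$|S^\zeta(z\upto R)|\le\beta R$, the inequality $S^\zeta(z\upto R)\ge cR/2$ has
probability bounded away from zero. So it holds for some typical $y$ for which $z$
is deep. Lemma~\ref{lem:follow} changes only the last $k$ digits, and so shows
that the cell of $\theta(y)$ is rich. This is a contradiction.
\end{proof}

The following lemma assembles finite steps into a counterexample.

\begin{lemma}\label{lem:assemble}
Let $\Omega'\subseteq\Omega$ and $c>0$. Suppose that for every $\delta>0$ there is
$L$ with this property: from every state in $\Omega'$ there are arbitrarily long
steps $(u,v)$, leading to $\Omega'$, such that $S(v)\ge c|v|$ and $u$ is a
concatenation of full $\delta$-regular words of length at most $L$. Then for every
$\theta\in\Omega'$ there is $y\in\No_\beta$ with $\lambda y+\theta\notin\No_\beta$.
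\end{lemma}

\begin{proof}
Let $L_i$ correspond to $\delta=1/i$. Concatenate such steps for $i=1,2,\dots$,
taking the $i$-th longer than $i$ times both $L_{i+1}$ and the total length of the
previous ones. By Observation~\ref{obs}(a) the sources form the expansion of a
normal number $y$. The targets form the expansion of $\lambda y+\theta$, whose
average digit has upper limit at least $\bar a+c$.
\end{proof}

\section{Wall's theorem characterizes Pisot bases}

We start with transcendental bases. From now on a {\sl round\/} is a block of $R$
digits.

\begin{theorem}\label{thm:trans}
Let $\beta>1$ be transcendental and let $\lambda>0$. If
$\lambda\No_\beta\subseteq\No_\beta$, then $\lambda$ is an integer power of
$\beta$.
\end{theorem}

\begin{proof}
Suppose that it is not. We claim that for some $m\ge1$ there is no relation
\begin{equation}\label{eq:free}
P(\beta)=\lambda^mQ(\beta)
\end{equation}
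with $P,Q$ nonzero Laurent polynomials whose coefficients are integers of modulus
at most $\beta$. If $\lambda\notin\Q(\beta)$, take $m=1$. Otherwise
$\lambda=f(\beta)$ for a rational function $f$, and \eqref{eq:free} means
$P=f^mQ$. Let $bX^i$ be the lowest term in the Laurent expansion of $f$ at $0$.

If $|b|\ne1$, then for large $m$ the number $b^m$ cannot be the ratio of the
lowest coefficients of $P$ and $Q$. If $|b|=1$, then $f$ is not a monomial, so
$f=\pm X^i(1+rX^j+\cdots)$ with $r\ne0$. Write $Q=X^l(q_0+q_1X+\cdots)$ with
$q_0\ne0$. Then $P$ has the coefficient $\pm(q_j+mrq_0)$, which is too large when
$m$ is large. This proves the claim.

Replacing $\lambda$ by $\lambda^m\beta^{-n}$ for large $n$, we may assume that
$\lambda<\lambda_0$ and that \eqref{eq:free} has no solution with $m=1$.

In this proof entropies are to base $\beta$. Let $U$ and $U'$ be the first $R$
digits of two independent uniform points, and let $U+U'$ be their digitwise sum.
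Then $R\le H(U)\le R+C$.

With probability at least $c_0^2$, the prefixes of length $i-1$ of $U$ and $U'$
are both full. Given two such prefixes, exchanging the remaining parts preserves
both the joint law and $U+U'$. So, given these prefixes and $U+U'$, the digit
$U_i$ is a fair bit whenever $U_i+U_i'=1$. By the chain rule,
$H(U,U'\mid U+U')\ge4\eps R$ for some $0<\eps<1/4$ depending only on $\beta$. Thus
\begin{equation}\label{eq:swap}
H(U+U')\le(2-4\eps)R+C.
\end{equation}

Take the rule of Theorem~\ref{thm:steer} for this $\eps$ and $\omega=1$. Starting
from any state, we perform a random sequence of steps of length $R$. In even rounds
we follow the rule. In round $2j-1$, from the current state $\theta$, we draw a new
uniform point $y_j$ and let $z_j=\lambda y_j+\theta$. If both points are typical we
use the step of Lemma~\ref{lem:follow}, and otherwise we follow the rule. All
sources are $\delta_R$-regular, and all targets have $S\ge-\delta_RR$.

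By convergence in total variation, we can also draw a point $z_j'$ that is uniform
given the earlier rounds and satisfies $T^kz_j'=T^kz_j$ with probability $1-o(1)$.
Let $U^{(j)}=y_j\upto R$ and $V^{(j)}=z_j'\upto R$. Each of these two sequences
consists of independent copies of $U$. With probability $1-o(1)$, the source and
target of round $2j-1$ agree with $U^{(j)}$ and $V^{(j)}$ outside the first and
last $k$ places. So the digitwise differences, which we call the
{\sl corrections}, have entropy $o(R)$ per round. Put
\[X=\sum_{j\ge1}\beta^{-2R(j-1)}\real(U^{(j)}),\qquad
Y=\sum_{j\ge1}\beta^{-2R(j-1)}\real(V^{(j)}),\]
and let $X'$ be a copy of $X$ independent of $(X,Y)$. Write
$H_N(Z)=H(\lfloor\beta^{2RN}Z\rfloor)$.

Let $p_N$ be the expected proportion of the first $N$ even rounds that start in a
rich cell. Apply \eqref{eq:step} to the first $2N$ rounds. It shows that
$\lambda X-Y$ is determined, up to $O(\beta^{-2RN})$, by the corrections and by the
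cells in which the even rounds start. There are at most $\beta^{\eps R}$ poor cells
and at most $C\beta^R$ cells in all. Hence, with $o(1)$ referring to $R\to\infty$,
\[H_N(\lambda X-Y)\le NR\,(\eps+p_N+o(1))+O(1).\]
By \eqref{eq:swap},
\[H_N(Y+X')\le N\big((2-4\eps)R+C\big)+O(1).\]
On the other hand $\lambda X+X'$ has a self-similar law with ratio $\beta^{-2R}$,
indexed by pairs of words, and its index has entropy $2H(U)\ge2R$. It has no exact
overlaps, because \eqref{eq:free} has no solution and $\beta$ is transcendental.
Theorem~\ref{thm:overlaps} gives
\[H_N(\lambda X+X')=2RN-o(N)\qquad(N\to\infty).\]
Since $\lambda X+X'=(\lambda X-Y)+(Y+X')$, these three estimates give
$p_N\ge2\eps$ for large $R$ and then all large $N$.

So in some outcome the target $v$ of the first $2N$ rounds satisfies
$S(v)\ge(2\eps\kappa-2\delta_R)RN\ge\eps\kappa|v|/2$. Lemma~\ref{lem:assemble},
with $\Omega'=\Omega$ and $\theta=0$, contradicts
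$\lambda\No_\beta\subseteq\No_\beta$.
\end{proof}

For algebraic bases we use translations, and we take $\lambda<\lambda_0$ to be a
power of $\beta$. Since $\beta\No_\beta=\No_\beta$, the inclusion
$\No_\beta+1\subseteq\No_\beta$ implies
\begin{equation}\label{eq:transl}
\lambda\No_\beta+m\beta^{-j}\subseteq\No_\beta
\quad\text{for all integers }m,j\ge0.
\end{equation}

\begin{theorem}\label{thm:salem}
If $\beta$ is a Salem number, then $\No_\beta+1\not\subseteq\No_\beta$.
\end{theorem}

\begin{proof}
Let $d$ be the degree of $\beta$, and let $\sigma$ be an embedding of $\Q(\beta)$
such that $\omega=\sigma(\beta)$ has modulus $1$. As $\omega$ is not a root of
unity, Baker's theorem \cite[Theorem 3.1]{Bak} gives $B>0$ with
$|\omega^n-1|\ge cn^{-B}$ for all $n\ge1$. Let $\eta=1/(2B+4)$ and
$\eps=\eta/(8d)$, and let $\kappa$ be given by Theorem~\ref{thm:steer}.

We use states in $\mathbb Z[\beta]$, a ring that contains $\lambda$. A step of
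length $n$ increases the modulus of each conjugate of the state by at most $Cn$,
and
\begin{equation}\label{eq:conj}
\omega^{-n}\sigma(\theta')=\sigma(\theta)+\sigma(\lambda)\sum_{j\le n}u_j\omega^{-j}
-\sum_{j\le n}v_j\omega^{-j}.
\end{equation}
We will make $|\sigma(\theta)|$ grow linearly while keeping the source normal.

Suppose that the current state has $|\sigma(\theta)|=H$, with $H$ large, and that
all its conjugates have modulus at most $H^3$. We perform an {\sl epoch\/} of
$L=\lceil H^\eta\rceil$ steps of length $R=\lceil4d\log_\beta H\rceil$. At each
state $\theta$ we follow the rule for the $R$-th root of unity $\zeta$ nearest to
$-\overline{\sigma(\theta)}/|\sigma(\theta)|$.

The states $\theta_0,\dots,\theta_{L-1}$ of the epoch are distinct. Indeed, for
$i\ne j$, equation \eqref{eq:conj} gives
\[|\sigma(\theta_i)-\sigma(\theta_j)|\ge H|\omega^{iR}-\omega^{jR}|-CLR
\ge cH(LR)^{-B}-CLR>0.\]
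Their differences are therefore nonzero algebraic integers, with conjugates of
modulus at most $4H^3$. Taking norms, the differences exceed
$H^{-4d}\ge\beta^{-R}$ in modulus, so the states lie in distinct cells. At most
$R\beta^{\eps R}\le R\beta H^{\eta/2}=o(L)$ of these cells are poor for some
$\zeta$.

In each of the other rounds, project \eqref{eq:conj} on the direction of
$\sigma(\theta)$. The source contributes $o(R)$ by Observation~\ref{obs}(b), and
the target contributes $S^\zeta(v)+O(1)$. So $|\sigma(\theta)|$ increases by at
least $\kappa R-o(R)$. In the $o(L)$ exceptional rounds it decreases by at most
$CR$. The epoch thus ends with $|\sigma(\theta)|=H'\ge H+\kappa LR/2$, and with all
conjugates of modulus at most $H^3+CLR\le H'^3$. We can then start a new epoch.

We begin at $\theta=m\beta^{-j}$, where $m$ is a large integer and $j$ is the least
exponent with $\theta\in\Omega$. Then $|\sigma(\theta)|=m$, and all conjugates have
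modulus at most $m\beta^j\le m^3$. After $n$ digits the current $R$ is $O(\log n)$
and tends to infinity. By Observation~\ref{obs}(a) the sources form the expansion of
a normal number $y$.

If $\lambda y+\theta$ were also normal, both sums in \eqref{eq:conj} would be
$o(n)$ by Observation~\ref{obs}(b). But the left side has modulus at least
$\kappa n/2$ at the end of every epoch. So \eqref{eq:transl} fails.
\end{proof}

For the remaining algebraic bases we need a form of Theorem~\ref{thm:shm} that
allows exact overlaps. It is a version of the asymptotic weak separation studied
by Barral and Feng \cite{BaFe}.

\begin{lemma}\label{lem:few}
Let $\beta>1$ be algebraic and let $\mathcal A\subseteq\Q(\beta)$ be finite. There
is $C$ with the following property. Let $\ell\ge C$, and let $W$ be a set of at most
$\beta^\ell$ numbers of the form $\sum_{i=0}^{\ell-1}e_i\beta^i$ with
$e_i\in\mathcal A$. Then, for all large $t$, an interval of length
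$2\beta^{-\ell t}$ contains $\sum_{j\le t}w_j\beta^{-\ell j}$ for at most
$\ell^{Ct}$ sequences $(w_j)\in W^t$.
\end{lemma}

\begin{proof}
Join distinct $w,w'\in W$ by an edge if $w-w'$ is a finite sum
$\sum_{j\ge1}(w_j-w_j')\beta^{-\ell j}$ with $w_j,w_j'\in W$. Such a difference is a
polynomial in $\beta$ of degree less than $\ell$, and also a polynomial in
$\beta^{-1}$, in both cases with coefficients in $\mathcal A-\mathcal A$. Use the
first expression at the places where $|\beta|\le1$ and the second at the other
places. This shows that the difference lies in a fixed fractional ideal and has all
conjugates $O(\ell)$. So there are only $O(\ell^{\deg\beta})$ such differences, and
the graph has a proper coloring with $\chi=O(\ell^{\deg\beta})$ colors.

Choose real algebraic numbers $\tau_1,\dots,\tau_\chi$ that, together with $1$, are
linearly independent over $\Q(\beta)$. Put $\tilde w=w+\tau_i$ when $w$ has color
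$i$. The family $(\tilde w)$ has no exact overlaps for the ratio $\beta^{-\ell}$.
Indeed, suppose that two sequences give the same sum. Comparing the coefficients of
each $\tau_i$, and using $\beta^\ell>2$, shows that they have the same colors.
Comparing the coefficients of $1$ shows that the first terms at which they differ
are joined by an edge, which is impossible.

For a fixed sequence of colors, passing from $w_j$ to $\tilde w_j$ translates the
sum by a constant. Theorem~\ref{thm:shm} now bounds the number of sequences by
$(2\chi)^t$.
\end{proof}

\begin{theorem}\label{thm:alg}
If $\beta>1$ is algebraic and is neither Pisot nor Salem, then
$\No_\beta+1\not\subseteq\No_\beta$.
\end{theorem}

\begin{proof}
The field $\Q(\beta)$ has a place, other than the one given by its inclusion in
$\mathbb R$, with absolute value satisfying $|\beta|_*>1$. It is a finite place if
$\beta$ is not an algebraic integer, and otherwise it comes from a conjugate
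outside the unit disk. Define functions with values in the completion at this place
by
\[F(z)=\sum_{j\ge1}a_j(z)\beta^{-j},\qquad
G_\theta(y)=F(\lambda y+\theta)-\lambda F(y).\]
They are uniformly bounded and right-continuous on $[0,1)$. If a step $(u,v)$ of
length $n$ leads from $\theta$ to $\theta'$, then for $y\in[u]$
\begin{equation}\label{eq:G}
G_\theta(y)=\real(v)-\lambda\real(u)+\beta^{-n}G_{\theta'}(T^ny).
\end{equation}
Let $E$ be the set of states for which $G_\theta$ is constant. It contains $0$, and
by \eqref{eq:G} every step from $E$ leads to $E$. The states in $E$ are traps that
we have to avoid.

\begin{claim}
The set $E$ is finite.
\end{claim}

If $\theta$ and $\theta+s$ are in $E$, then $F(z+s)-F(z)$ is constant on
$[\theta,\theta+\lambda)$. This interval contains a full cylinder of bounded level.
So if $E$ is infinite, rescaling gives arbitrarily small $s>0$ for which
$F(z+s)-F(z)$ is constant on $[0,1-s)$.

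Let $z,z'\ge0$ with $z+z'<1$, and let $r\in[0,s)$ be the remainder of $z'$ modulo
such an $s$. Then $F(z+z')-F(z')=F(z+r)-F(r)$. Letting $s\to0$ gives
$F(z+z')=F(z)+F(z')$. Since $F(1/\beta)=1/\beta$, we get $F(q/\beta)=q/\beta$ for
all rational $q\in[0,1]$. At a finite place this contradicts the boundedness of
$F$. At an archimedean place, let $q$ decrease to $1/\beta$ and use
$F(\beta^{-2})=\beta^{-2}$. This shows that the embedding fixes $\beta$, again a
contradiction. The claim follows.

Let $\mathcal A$ be the set of numbers $\lambda a-b$ with $a,b$ digits. Call two
reals {\sl apart\/} if their difference $\xi$ lies in $\Q(\beta)$ and $|\xi|_*>D$.
We choose $D$ so large that no two points of $E$ are apart, and that
$\beta\theta+e$ and $\beta\theta'+e'$ are apart whenever $\theta,\theta'$ are apart
and $e,e'\in\mathcal A$. Thus states that are apart remain so under any further
digits.

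Take the rule of Theorem~\ref{thm:steer} for $\eps=1/10$ and $\omega=1$. Let
$\delta>0$ be small, fix $R$ large in terms of $\delta$, and put $\Lambda=\beta^R$.
We will verify the hypothesis of Lemma~\ref{lem:assemble} for
$\Omega'=\Omega\setminus E$.

A {\sl fork\/} at $\theta$ is a triple of steps from $\theta$, of a common length
divisible by $R$, that lead to states which are pairwise apart.

\begin{claim}
Every $\theta\notin E$ has a fork that is also a fork at all nearby states.
\end{claim}

By right-continuity there are two intervals on which the values of $G_\theta$ stay
a positive distance from each other. For every large $n$, Lemma~\ref{lem:follow}
gives stable steps of length $n$ whose source cylinders lie in these two intervals.
By \eqref{eq:step} and \eqref{eq:G} they lead to states that are apart. One of these
states is outside $E$. We repeat the construction there and continue the other state
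by any stable step of the same length. All lengths can be taken divisible by $R$.
This proves the claim.

Let $r>0$ be so small that $2\Lambda r$ is less than $\lambda$ and than every
distance between distinct points of $E$. Let $\Omega_r$ be the set of states at
distance at least $r$ from $E$. If a state is at distance $s\in(0,r)$ from $E$, then
the step given by the rule is also a step from the nearest point of $E$. So the new
state is at distance exactly $\Lambda s$ from $E$. The rule therefore takes any state
outside $E$ to $\Omega_r$, in a number of rounds bounded in terms of its distance to
$E$.

By compactness, finitely many forks serve all states in $\Omega_r$. Choose $M$ so
large that a fork occupies at most $\delta M$ rounds, and that the source of a fork
step followed by $M$ rounds of the rule is $\delta$-regular.

From a state in $\Omega_r$, follow each of the three steps of its fork by $M$ rounds
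of the rule. The three resulting states are pairwise apart. Their differences belong
to a finite set that does not depend on the initial state and is disjoint from
$E-E$. Hence there is $r_1>0$ such that two of the three are at distance at least
$r_1$ from $E$. We choose one of these two by a fair coin and follow the rule until
we return to $\Omega_r$. We call this a {\sl cycle}. It takes at most $B$ rounds,
where $B$ does not depend on the initial state.

We repeat cycles indefinitely. Let $\theta_0\in\Omega_r$ be the initial state. For
the source and target blocks $u,v$ of round $i$, put
\[d_i=\Lambda(\lambda\real(u)-\real(v)),\qquad\theta_i=\Lambda\theta_{i-1}+d_i.\]
This defines $\theta_i\in[-1,1]$ also in the middle of a fork, because
$\theta_i=T^{iR}(\lambda y+\theta_0)-\lambda T^{iR}y$ for $y$ in the source cylinder.
Different outcomes of the coins give values that are apart from the end of the first
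fork at which they differ. So, given all coins up to and including the cycle in
progress at round $i$, every real $\xi$ satisfies
\begin{equation}\label{eq:atom}
\Pr[\theta_{i+n}=\xi]\le2^{2-n/B}.
\end{equation}

Call a round {\sl cheap\/} if it is a round of the rule that starts in a poor cell,
and {\sl costly\/} otherwise. The number $d_i$ has at most $\Lambda^{1/10}$ possible
values in cheap rounds and at most $\Lambda^3$ in all rounds. Call a block of $n$
rounds costly if more than $n/10$ of its rounds are costly.

\begin{claim}\label{cl:blocks}
There is $\eta>0$ such that for every large $n$ there is $t$ with this property. Among
any $t$ consecutive blocks of $n$ rounds, with probability at least $1/2$ at least
$\eta t$ are costly.
\end{claim}

The {\sl value\/} of the block that follows round $i$ is
$\theta_{i+n}-\Lambda^n\theta_i$. It has the form in Lemma~\ref{lem:few} with
$\ell=nR$. Let $W$ consist of $0$ and all possible values of blocks that are not
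costly. Then $|W|\le1+2^n\Lambda^{n/10}\Lambda^{3n/10}\le\Lambda^n$.

Suppose that the $t$ blocks follow round $i$, and condition as in \eqref{eq:atom}.
Their values $w_1,\dots,w_t$ satisfy
\[\sum_{j\le t}w_j\Lambda^{-nj}=-\theta_i+\Lambda^{-nt}\theta_{i+nt}.\]
So this sum lies in a fixed interval of length $2\Lambda^{-nt}$. If fewer than
$\eta t$ blocks are costly, there are at most $2^t\Lambda^{3n\eta t}$ choices for
their positions and values. Replacing those values by $0$ translates the interval.
For large $t$, Lemma~\ref{lem:few} then leaves at most $(nR)^{Ct}$ choices for the
other values. Take $\eta$ with $\Lambda^{3\eta}=2^{1/(2B)}$. By \eqref{eq:atom}, the
probability of fewer than $\eta t$ costly blocks is at most
\[4\big(2(nR)^C\,2^{-n/(2B)}\big)^t.\]
This is below $1/2$ when $n$ and then $t$ are large, which proves the claim.

The constant $\eta$ depends on $\delta$. We next obtain a proportion of costly rounds
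that does not. Choose $m\ge1600/\eta$ and lengths $n_0,n_1,\dots,n_m$, where $n_0$ is
large and $n_{j+1}=t_jn_j$ with $t_j$ given by Claim~\ref{cl:blocks} for $n_j$. Let
$N$ be any multiple of $n_m$. For each $j$, divide the first $N$ rounds into blocks of
$n_j$ rounds.

Choose one of the $N$ rounds uniformly, independently of the coins, and let $f_j$ be
the proportion of costly rounds in its $n_j$-block. Since $f_{j+1}$ is the average of
$f_j$ over an $n_{j+1}$-block,
$\Ex(f_j-f_{j+1})^2=\Ex f_j^2-\Ex f_{j+1}^2$. So $\Ex(f_j-f_{j+1})^2\le1/m$ for some
$j$.

With probability at least $1/2$, we have $f_j>1/10$ on a proportion at least $\eta$ of
the $n_{j+1}$-block. If this happens and $f_{j+1}\le1/20$, the average of
$(f_j-f_{j+1})^2$ over that block is at least $\eta/400$. This joint event has
probability at most $400/(\eta m)\le1/4$. Hence $\Ex f_{j+1}\ge1/80$, and in some
outcome at least $N/80$ of the first $N$ rounds are costly.

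Now start from any state outside $E$. Follow the rule until reaching $\Omega_r$, follow
such an outcome for $N$ rounds, and complete the last cycle. Forks account for a
proportion at most $\delta$ of the rounds. So for small $\delta$ and large $N$, at
least $1/100$ of all rounds follow the rule from a rich cell, and the whole target
satisfies
\[S(v)\ge(\kappa/100-\delta_R-\beta\delta)|v|\ge\kappa|v|/200.\]
The source is a concatenation of full $\delta$-regular words of length at most $BR$.
Thus Lemma~\ref{lem:assemble} applies to $\Omega\setminus E$. This set contains a number
$m\beta^{-j}$, so \eqref{eq:transl} fails.
\end{proof}

The Pisot case is the classical argument with finitely many carries
\cite{Ber,AKK,DLN}. We include it for completeness.

\begin{proposition}\label{prop:pisot}
Let $\beta,\gamma$ be Pisot numbers with $\beta^p=\gamma^q$ for some positive integers
$p,q$. Let $x\ge0$ and $z=sx+t\ge0$, where $s,t\in\Q(\beta)$ and $s\ne0$. Then
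$\dimfs^\beta(x)=\dimfs^\gamma(z)$.
\end{proposition}

\begin{proof}
Let $\Lambda=\beta^p$. An embedding of $\Q(\beta)$ that fixes $\Lambda$ preserves the
modulus of $\beta$, so it is the identity. The same holds for $\gamma$, and thus
$\Q(\beta)=\Q(\Lambda)=\Q(\gamma)$. Dividing by a power of $\Lambda$, we may assume
$x,z<1$. Let
\[\theta_n=T_\gamma^{qn}z-sT_\beta^{pn}x.\]
These numbers are bounded. Each is $\Lambda^nt$, plus $s$ times a polynomial in $\beta$,
minus a polynomial in $\gamma$, where the polynomials have digits as coefficients. So
they have a common denominator and bounded conjugates, and they lie in a finite set
$\Theta$.

Let $u$ be the $p\ell$ digits of $x$ after position $pn$, and let $v$ be the $q\ell$
digits of $z$ after position $qn$. Then
$\theta_{n+\ell}=\Lambda^\ell(\theta_n+s\real_\beta(u)-\real_\gamma(v))$. Given
$\theta_n$ and $\theta_{n+\ell}$, each of $u,v$ determines the other. The two empirical
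block entropies therefore differ by at most $2\log|\Theta|$, and we let $\ell\to\infty$.
\end{proof}

Combining Theorems~\ref{thm:trans}, \ref{thm:salem} and \ref{thm:alg} with
Proposition~\ref{prop:pisot}, we obtain the converse of Wall's theorem.

\begin{corollary}
For every real $\beta>1$ the following are equivalent.
\begin{enumerate}
\item $\beta$ is a Pisot number.
\item $\dimfs^\beta(sx+t)=\dimfs^\beta(x)$ for all $x\ge0$ and all rational $s>0$,
$t\ge0$.
\item Whenever $x$ is $\beta$-normal, so are $2x$ and $x+1$.
\end{enumerate}
\end{corollary}

\section{The classification of real bases}

We now show that two bases can share their normal numbers only if adding $1$ preserves
normality. The argument is a relative of the periodicity lemma of Fine and Wilf
\cite{FW}.

\begin{lemma}\label{lem:period}
Let $1<\beta<\gamma$. If $\No_\beta=\No_\gamma=\No$, then $\No+1\subseteq\No$.
\end{lemma}

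\begin{proof}
Write $x\sim x'$ if both numbers are in $\No$ or neither is. Say that $p>0$ is a
{\sl period up to $\ell$\/} if $x\sim x+p$ whenever $x\ge0$ and $x+p<\ell$. If
$x+1<\gamma$, then $x/\gamma$ and $(x+1)/\gamma$ have the same image under $T_\gamma$.
So $1$ is a period up to $\gamma$.

Let $\alpha=\min\{\beta,\gamma/\beta\}$. Then $1<\alpha\le\sqrt\gamma$ and
$\alpha\No=\No$, so $\alpha$ is a period up to $\alpha\gamma$. Put $p=\alpha-1$. If
$x+p<\gamma-1$, then $x+p\sim x+p+1=x+\alpha\sim x$. Hence $p$ is a period up to
$\gamma-1\ge(\alpha+1)p$.

Suppose that $p$ is a period up to some $\ell\ge(\alpha+1)p$. Then $\alpha p$ is a period
up to $\alpha\ell$. Given $x$ with $x+p<\alpha\ell$, let $x'$ be its remainder modulo
$\alpha p$. We have $x'+p<\ell$, and so $x\sim x'\sim x'+p\sim x+p$. Thus $p$ is a period
up to $\alpha\ell$. By induction it is a period on all of $[0,\infty)$.

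Finally, given $x\ge0$, let $x'$ be its remainder modulo $p$. Then $x'+1<\gamma$, so
$x\sim x'\sim x'+1\sim x+1$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\beta,\gamma>1$ be distinct real numbers. The following are equivalent.
\begin{enumerate}
\item The $\beta$-normal and the $\gamma$-normal numbers in $[0,1)$ coincide.
\item $\dimfs^\beta(x)=\dimfs^\gamma(x)$ for every $x\in[0,1)$.
\item $\beta$ and $\gamma$ are Pisot numbers and $\log\beta/\log\gamma$ is rational.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:pisot} shows that 3 implies 2. Also 2 implies 1, since normality
means dimension one.

Assume 1, with $\beta<\gamma$. For $x\ge0$ and large $n$, each of the conditions
$x\in\No_\beta$ and $x\in\No_\gamma$ is equivalent to the normality of
$(\beta\gamma)^{-n}x$. So $\No_\beta=\No_\gamma=\No$.

We have $\beta\No_\gamma=\No_\gamma$, and $\beta$ is not an integer power of $\gamma$. By
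Theorem~\ref{thm:trans}, $\gamma$ is algebraic. Lemma~\ref{lem:period} gives
$\No+1\subseteq\No$. By Theorems~\ref{thm:salem} and \ref{thm:alg}, $\gamma$ is Pisot.

Suppose that $\log\beta/\log\gamma$ is irrational. Hochman and Shmerkin
\cite[Theorem 1.10]{HS} proved that then, $\gamma$ being Pisot, almost every point for an
ergodic $T_\beta$-invariant measure of positive entropy is $\gamma$-normal. For large $g$,
such a measure exists on the expansions made of zeros and ones with at least $g$ zeros
between consecutive ones. For large $g$ these expansions have too few nonzero digits to be
$\beta$-normal. This contradicts 1.

So $\log\beta/\log\gamma$ is rational, and $\beta$ is algebraic. Since
$\No_\beta+1\subseteq\No_\beta$, Theorems~\ref{thm:salem} and \ref{thm:alg} show that
$\beta$ is Pisot too.
\end{proof}

In particular, for an integer $n\ge2$, bases $\beta$ and $\beta^n$ have the same normal
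numbers exactly when $\beta$ is Pisot.

\section{Conclusions and open questions}

A non-Pisot base is determined by its set of normal numbers. A Pisot base is determined up
to multiplicative dependence within the Pisot numbers. In both cases the set on which the
finite-state dimension equals one determines the whole dimension function.

Theorem~\ref{thm:steer} holds in every base and involves no arithmetic. We expect it to
have analogues for other enumerations generated by expanding maps.

Lemma~\ref{lem:period} uses both inclusions between $\No_\beta$ and $\No_\gamma$, so our
proof does not settle the one-sided problem.

\begin{Open}
Let $\beta,\gamma>1$. Does $\No_\beta\subseteq\No_\gamma$ imply $\No_\beta=\No_\gamma$?
\end{Open}

\end{document}
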